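# Minimum Filtered Distortion of Neural Spike Train Matching with a Charging Time and Limited Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Objective:* We ask how closely a neuron with a fixed charging time can match a memoryless target spike sequence when both sequences are smoothed by a wide kernel, and how much of the target must be known in advance. *Methods:* We minimize the filtered mean square error over all generation rules with look-ahead $a$, for any fixed target rate below the maximum firing rate. *Results:* For a Gaussian kernel of large width $\sigma$, the minimum is $e^{-\Theta(\Phi)}$, where $\Phi=\min\{\sigma^{2/3},\max\{\sigma^{2/5},(a\sigma)^{2/7}\}\}$. This holds uniformly in $a$, in continuous and discrete time. Corresponding laws hold for kernels with stretched-exponential or band-limited frequency responses. In continuous time with unlimited look-ahead, we also find the leading constant of the Gaussian exponent through a variational problem. *Conclusion:* Without any look-ahead, the Gaussian-filtered error can decay faster than every power of $\sigma$. The best order of the exponent requires a look-ahead of order $\sigma^{4/3}$, which is much longer than the kernel. *Significance:* The results separate the distortion forced by the charging time from the distortion caused by a particular stimulation rule.

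## I. Introduction

Optogenetics makes it possible to choose when a neuron fires. This control is limited by the time needed to charge the membrane, so a prescribed sequence with closely spaced spikes cannot be reproduced. Stimulus design under physiological constraints has been studied for several neuron models; see [3], [5], [6]. A common way to measure the remaining error is to filter the two sequences and take the distance between the outputs; see [4].

Noel, Makrakis, and Eckford [1], [2] analyzed this distance for a memoryless target and a neuron with a fixed charging time. They used a *delay rule*, which postpones each target spike until the neuron is ready, and they approximated its distortion for low target rates and finite filters. They left open the optimization of the generated sequence [1, Eq. (5)] and the treatment of infinite kernels such as the Gaussian.

Two features of [1] suggest a further question. Its simulations show the true distortion falling as the filter gets longer, while its approximation rises. Also, its model provides the whole target in advance, although the delay rule uses almost none of this information. *How quickly can the distortion be made to fall with the filter width, and how much advance knowledge does this take?*

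We measure time in units of the charging time and fix a target rate $\rho\in(0,1)$. We make the following contributions:

1. We determine the order of the logarithm of the minimum distortion, uniformly over the look-ahead, for wide kernels with stretched-exponential or band-limited frequency responses (Theorem 1). The upper bound uses an explicit rule. The lower bound holds for all rules, including randomized ones.
2. In continuous time with unlimited look-ahead, and for kernels with $-\log|\hat h(\omega)|^2\sim|\omega|^\alpha$, we find the leading constant (Theorem 2). For the Gaussian kernel, the minimum is $\exp(-(3+o(1))(I(\rho)\sigma/2)^{2/3})$, where $I(\rho)$ is the value of a variational problem.
3. We evaluate $I(\rho)$ asymptotically as $\rho\to1$ (Proposition 4).

For comparison, the continuous-time delay rule has Gaussian-filtered distortion of order at least $\sigma^{-2}$ (Proposition 1).

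The closest technical work is on one-bit sigma-delta modulation. Güntürk [7], and then Deift, Güntürk, and Krahmer [8], obtained exponential accuracy for bounded band-limited inputs. We use the quantizer of [7] as the last stage of our rule. Those results assume that the input stays within the range of the quantizer. A memoryless target overloads the neuron for arbitrarily long periods, and these overloads produce our lower bounds and the dependence on look-ahead.

Other related work includes Logan's representation of band-limited signals by unit impulses [9], band-limited matching of point processes in distribution [10], and moment-preserving constructions of point processes with small low-frequency spectra [11], [12]. The balance between a rare event and a Gaussian frequency cutoff is familiar from Lifshitz tails and trapping problems [13]. We know of no earlier determination of the minimum distortion for the model of [1].

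Section II defines the model. Section III treats arbitrary look-ahead, and Section IV treats a fully known target. Section V evaluates the results for common kernels, and Section VI concludes.

## II. System Model

We identify a spike sequence with its counting measure and make the following assumptions.

1. The target $U$ has rate $\rho\in(0,1)$. In *continuous time*, it is a Poisson process on $\mathbb R$. In *discrete time*, each slot in $n_{\min}^{-1}\mathbb Z$ independently contains a spike with probability $\rho/n_{\min}$, where $n_{\min}\ge2$ is an integer.
2. Spikes of the generated sequence $V$ are at least one unit apart. In discrete time, they lie in slots. As in [1, Eq. (5)], they need not correspond one-to-one with target spikes.
3. A rule has *look-ahead* $a\in[0,\infty]$ if, for every $t$, the restriction of $V$ to $(-\infty,t]$ is determined by the restriction of $U$ to $(-\infty,t+a]$ and an independent random seed. We do not count the one unit of notice needed to turn on the light.
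4. The filter is $h_\sigma(t)=\sigma^{-1/2}h(t/\sigma)$, where $h$ is real and $|h(t)|\le C(1+|t|)^{-1-c}$. For some $\alpha\in(0,\infty)$,
$$ce^{-C|\omega|^\alpha}\le|\hat h(\omega)|^2\le Ce^{-c|\omega|^\alpha}\quad\text{for all }\omega.$$
Alternatively, $\hat h$ has compact support and $\hat h(0)\ne0$, in which case we write $\alpha=\infty$.

Here $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The positive constants $c,C$ may change between uses and may depend on $\rho$, $n_{\min}$, and $h$. The Gaussian kernel $h(t)=\pi^{-1/4}e^{-t^2/2}$ has $\alpha=2$.

We write $\operatorname{sinc}x=\sin(x)/x$. We often use Bernstein's inequality $\|f'\|_p\le b\|f\|_p$, which holds on the line or over a period when $f$ has spectrum in $[-b,b]$.

### A. Distortion and Error Spectrum

Let $\Delta=U-V$ and $\|f\|_W=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|f|$. When $\|f\|_W<\infty$, define
$$D(f)=\limsup_{T\to\infty}\frac1T\,\mathbf E\int_0^T|(f*\Delta)(t)|^2dt.\tag{1}$$
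This is the square of the filter-based distance of [1], written as a time integral and taken per unit time. Let $D^*(\sigma,a)$ be the infimum of $D(h_\sigma)$ over rules with look-ahead $a$.

The error power of a rule in the band $[-\Omega,\Omega]$ is
$$P(\Omega)=\limsup_{T\to\infty}\int_{-\Omega}^{\Omega}p_T,\qquad p_T(\omega)=\frac1{2\pi T}\mathbf E\Big|\int_{(0,T]}e^{-i\omega t}\Delta(dt)\Big|^2.$$

**Lemma 1.** *For every rule and every $f$ with $\|f\|_W<\infty$,*
$$P(\Omega)\inf_{|\omega|\le\Omega}|\hat f|^2\le D(f)\le\|f\|_1^2P(\Omega)+C\sum_{j\ge0}\sup_{|\omega|>\Omega+j}|\hat f|^2.\tag{2}$$

*Proof.* Let $\Delta_T$ be the restriction of $\Delta$ to $(0,T]$, with $T\ge1$. Plancherel's theorem gives $\int|\hat f|^2p_T=T^{-1}\mathbf E\|f*\Delta_T\|_2^2$.

The square root of this quantity and that of the average in (1) are seminorms in $f$. Both are at most $C\|f\|_W$. To see this, split $f$ into pieces supported on unit intervals, and use that the number of spikes in a unit interval has bounded second moment.

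For compactly supported $f$, the two integrands agree outside a set of bounded length. By approximation, the difference of the two seminorms tends to zero for every $f$. Thus $D(f)=\limsup_T\int|\hat f|^2p_T$. The seminorm bound for $f(t)=e^{ixt-t^2}$ gives $\int_x^{x+1}p_T\le C$ for all $x$, and (2) follows. ∎

### B. Delay Rule

The rule of [1] fires its $i$th spike at time $v_i=\max\{u_i,v_{i-1}+1\}$, where $u_i$ is the $i$th target time.

**Proposition 1.** *In continuous time with the Gaussian kernel, the steady-state delay rule has $\liminf_{\sigma\to\infty}\sigma^2D(h_\sigma)>0$.*

*Proof.* The number $Z(t)$ of postponed spikes is the number waiting in an M/D/1 queue, and $h_\sigma*\Delta=h_\sigma'*Z$. Adding a target spike at time $0$ raises $Z(t)$ by $0$ or $1$. It has no effect after the enlarged queue empties, which takes finite mean time. Hence the mean increase $\beta(t)\ge0$ satisfies $0<\int\beta<\infty$.

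A square-integrable function $F$ of $U$ satisfies $\operatorname{Var}F\ge\rho\int(\mathbf E[F(U+\delta_u)-F(U)])^2du$; see [14]. Therefore
$$\sigma^2D(h_\sigma)\ge\rho\sigma^2\|h_\sigma'*\beta\|_2^2\longrightarrow\rho\|h'\|_2^2\Big(\int\beta\Big)^2.\qquad∎$$

## III. Minimum Distortion with Arbitrary Look-Ahead

In this section, we prove the following law. Put $\gamma=1/\alpha$ and
$$\Phi=\min\Big\{\sigma^{\frac1{1+\gamma}},\ \max\big\{\sigma^{\frac1{2+\gamma}},\,(a\sigma)^{\frac1{3+\gamma}}\big\}\Big\}.$$

**Theorem 1.** *Under assumptions 1–4, in either time model, there are constants $c,C,\sigma_0>0$ such that*
$$e^{-C\Phi}\le D^*(\sigma,a)\le e^{-c\Phi}\qquad\text{for all }\sigma\ge\sigma_0\text{ and }a\in[0,\infty].$$

We first bound the error power in a band from both sides. Throughout this section, $N$ is a sufficiently large integer, $M\in\{1,\dots,N\}$, and
$$S=N^2/M\ge N.$$
Constants do not depend on $N$ or $M$.

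### A. Construction of the Generated Sequence

**Proposition 2.** *There is a rule with look-ahead $(M-1)N$ that fires only at integer times and has $P(c/S)\le e^{-cN}$.*

The rule spreads each target spike over the integers while preserving $N$ moments. It then clips the resulting rate and converts it to spikes. We call a signed measure $\nu$ *exact* if $\int p\,d\nu=p(0)$ for every polynomial $p$ of degree less than $N$.

*Proof.* Put $\delta=\min\{\rho,1-\rho\}/2$.

*Step 1: Causal interpolation.* We use quadratically spaced nodes, following [7]. For $s\in(0,1]$ and an integer $B\ge1$, set
$$y_j=s+Bj^2,\qquad d_j(s)=\prod_{i\ne j}\frac{y_i}{y_i-y_j},\qquad 0\le i,j<N.$$
By Lagrange interpolation, $\sum_jd_j(s)\delta_{y_j}$ is exact. We have $d_0=\prod_{i\ge1}(1+s/(Bi^2))\le e^{2/B}$. For $j\ge1$,
$$|d_j|\le\frac{e^{2/B}}{Bj^2}\prod_{i\ge1,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{e^{2/B}}{Bj^2}\cdot\frac{2\,((N-1)!)^2}{(N-1-j)!\,(N-1+j)!}\le\frac{2e^{2/B}}{Bj^2}.$$
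Fix $B$ so that $\sum_j|d_j(s)|\le1+2\delta\le2$.

Define $q(s+Bj^2)=d_j(s)$, with $q=0$ elsewhere. Then $\|q\|_1\le2$. For every real $t$, the measure $\sum_{n\in\mathbb Z}q(n-t)\delta_{n-t}$ is exact, is supported in $(0,BN^2]$, and has total variation at most $2$.

*Step 2: Smoothing within the look-ahead.* Let
$$K(x)=\frac{2\sin2\pi x-\sin4\pi x}{\pi x}\,\operatorname{sinc}(x)\,\operatorname{sinc}^{2N}\!\Big(\frac x{2N}\Big).$$
The transform of the first factor equals $1$ on $(-2\pi,2\pi)$. The product of the other factors is the characteristic function of a probability measure on $[-2,2]$. Hence $\hat K=1$ near zero.

The numerator equals $4\sin(2\pi x)\sin^2(\pi x)$. With $y=\max\{1,|x|/(2N)\}$, this gives
$$|K(x)|\le C|\sin\pi x|\,(1+|x|)^{-2}y^{-2N}.\tag{3}$$
Thus $\int K=1$, and the moments of orders $1,\dots,2N$ exist and vanish.

Let $k(t)\,dt$ be the image of the signed measure $K(x)\,dx$ under
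$$\tau(x)=\frac NM\big(x^2+2(M-1)x\big).$$
Since $\tau$ is quadratic and $\tau(0)=0$, this image is exact. Since $\tau\ge-(M-1)N$, it is supported in $[-(M-1)N,\infty)$.

Its density is a sum of at most two terms $K(x)/|\tau'(x)|$, where $|\tau'(x)|=2N|x+M-1|/M$. We have
$$M\le|x+M-1|+|x|+1,\qquad|\sin\pi x|\le\min\{1,\pi|x+M-1|\},\qquad|\tau(x)|\le8NSy^2.$$
Together with (3), these give
$$\|k\|_\infty\le C/N,\qquad\|k\|_1\le C,\qquad\int|t|^N|k(t)|dt\le C(8NS)^N.$$

Set $w=q*k$, and write $\|f\|_\Sigma=\sup_\theta\sum_{j\in\mathbb Z}|f(\theta+j)|$. Then $\|w\|_\infty\le C/N$ and $\|w\|_\Sigma\le C$. The measure
$$\nu_u=\sum_nw(n-u)\delta_{n-u}$$
depends only on $u$ modulo $1$. It is exact, because Step 1 gives $\int p\,d\nu_u=\int k(t)p(t)\,dt$. For some constant $C_1\ge1$, it also satisfies
$$\int|y|^N\,d|\nu_u|(y)\le2\int|k(t)|(|t|+BN^2)^Ndt\le(C_1NS)^N.\tag{4}$$
We choose $C_1$ so that the measures of Step 1 obey the same final bound.

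*Step 3: The rule.* Let $x_n=\int w(n-u)U(du)$, and let $\bar x_n$ be the nearest point of $[\delta,1-\delta]$. Set $z_n=0$ for $n\le0$. For $n\ge1$, choose $b_n\in\{0,1\}$ to minimize $|z_n|$, where
$$z_n=\bar x_n+\sum_jd_j(1)z_{n-1-Bj^2}-b_n.\tag{5}$$
The neuron fires at time $n$ if $b_n=1$. This rule has look-ahead $(M-1)N$. By induction, $z_n+b_n\in[-\frac12,\frac32]$ and $|z_n|\le\frac12$.

*Step 4: Clipping is rare.* The mean measure $\mathbf EU$ has period $1$ and mass $\rho$ per period. Since each $\nu_u$ has mass $1$, we get $\mathbf Ex_n=\rho$. For $|\lambda|\le cN$, in either time model,
$$\log\mathbf Ee^{\lambda(x_n-\rho)}\le\int\big(e^{\lambda w(n-u)}-1-\lambda w(n-u)\big)\,\mathbf EU(du)\le C\lambda^2/N.$$
Take $\pm\lambda$ to be a small multiple of $N$ and integrate the resulting Chernoff bound beyond $\delta$. This gives
$$\mathbf E(x_n-\bar x_n)^2\le Ce^{-cN}.\tag{6}$$

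*Step 5: Error in the band.* Put $\Omega=1/(2e^2C_1S)$. Let $f\ge0$ be the Fejér kernel with $\hat f(\omega)=(1-|\omega|/(2\Omega))^+$, and put $F(u)=f(t-u)$. For every $l\ge0$, Bernstein's inequality gives
$$\|F^{(l)}\|_\Sigma\le\|F^{(l)}\|_1+\|F^{(l+1)}\|_1\le2(2\Omega)^l.$$
If $\nu$ is exact and obeys the bound (4), then Taylor's formula with integral remainder gives, for every $\theta$,
$$\sum_j\Big|F(\theta+j)-\int F(\theta+j+y)\nu(dy)\Big|\le\frac{(C_1NS)^N}{N!}\,2(2\Omega)^N\le2e^{-N}.\tag{7}$$

Write $X=\sum x_n\delta_n$ and $\bar X=\sum\bar x_n\delta_n$. We split $(f*\Delta)(t)$ into three terms.

- The term $\int F\,d(U-X)$ equals $\int g\,dU$, where $g(u)=F(u)-\int F(u+y)\nu_u(dy)$. Its second moment is at most $2\|g\|_\Sigma^2\le8e^{-2N}$ by (7).
- The term $\int F\,d(X-\bar X)$ has second moment at most $Ce^{-cN}$, by (6) and Minkowski's inequality.
- By (5), the term $\int F\,d(\bar X-V)$ equals
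$$\sum_{n\le0}\bar x_nF(n)+\sum_nz_n\Big[F(n)-\sum_jd_j(1)F(n+1+Bj^2)\Big].$$
The first sum tends to zero uniformly as $t\to\infty$. The second is at most $e^{-N}$ in absolute value by (7).

Thus $D(f)\le Ce^{-cN}$, and $P(\Omega)\le4D(f)$ by (2). ∎

### B. Lower Bound for Every Rule

**Proposition 3.** *Let $a=MN$ if $M<N$, and let $a=\infty$ if $M=N$. Every rule with look-ahead $a$ has $P(4/S)\ge e^{-CN}$.*

A burst that starts at time $0$ can influence $V$ only after time $-a$. We therefore seek a test function that is concentrated on the burst within $(-a,\infty)$. It may be exponentially large before $-a$, and this freedom permits a narrower spectrum.

**Lemma 2.** *There is an absolute integer $A_1$ with the following property. For $L=A_1N$ and $a$ as in Proposition 3, there is a real $\phi$ with spectrum in $[-4/S,4/S]$ such that $\|\phi\|_1\le e^{CN}$, $\phi\ge0$ on $(-a,\infty)$, and*
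$$\int_{-a}^\infty|\phi'|\le C,\qquad\int_0^L\phi\ge cN,\qquad\int_0^L\phi\ge\frac34\int_{-a}^\infty\phi.\tag{8}$$

*Proof.* If $M=N$, then $\phi(t)=\operatorname{sinc}^2((t-L/2)/N)$ works for any large $A_1$.

Suppose that $M<N$. Put $\varepsilon=M/N^3$ and
$$s(t)=\frac2\pi\int_0^{\varepsilon(t+a)}\operatorname{sinc}^2x\,dx.$$
This entire function has exponential type $2\varepsilon$ and increases from $-1$ to $1$ on $\mathbb R$. For $t\ge-a$, define $\theta(t)\in[0,\pi/2)$ by $\sin^2\theta(t)=s(t)$. Since $\varepsilon a=M^2/N^2\le1$,
$$cM/N\le\theta(0)\le\min\{1,CM/N\}.$$

Let $\theta_0=\theta(0)+A/N$, where the constant $A\ge1$ is chosen below. Let $J(\theta)=(\sin N\theta/(N\sin\theta))^4$ be the Jackson kernel. The identity
$$Q(\sin^2\theta)=J(\theta-\theta_0)+J(\theta+\theta_0)$$
defines a polynomial $Q$ of degree at most $2N-2$, because the right side is an even trigonometric polynomial in $2\theta$. We take
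$$\phi(t)=Q(s(t))\operatorname{sinc}^2(\varepsilon(t+a)).$$

On $[0,1]$ we have $0\le Q\le2$. The extremal growth property of Chebyshev polynomials then gives $|Q|\le2\cdot6^{2N}$ on $[-1,1]$, so $\|\phi\|_1\le e^{CN}$. The type of $\phi$ is at most $4N\varepsilon=4/S$, and the Paley–Wiener theorem gives the claimed spectrum.

Next, $\int_0^\pi|J'|\le4N\int_0^\pi J\le C$. On $(-a,\infty)$, both factors of $\phi$ are therefore bounded and of bounded variation, with absolute bounds. This proves the first inequality in (8).

For $t\ge-a$,
$$\phi(t)\,dt=\frac\pi{2\varepsilon}\big[J(\theta-\theta_0)+J(\theta+\theta_0)\big]\sin2\theta\,d\theta.$$
For large $N$, the window $|\theta-\theta_0|\le A/N$ has mass at least $c\theta_0/(\varepsilon N)\ge cN$, with $c$ independent of $A$. Outside the window we use
$$\sin(\theta+\theta_0)\ge|\sin(\theta-\theta_0)|\ge\tfrac2\pi|\theta-\theta_0|.$$
Since $\theta_0\ge A/N$, the mass there is at most
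$$\frac C\varepsilon\int_{A/N}^\infty\frac{\theta_0+y}{(Ny)^4}dy\le\frac{C\theta_0}{\varepsilon NA^3}.$$
Fix $A$ so that the window has at least $3/4$ of the mass.

The window begins at $t=0$. Across it, $\sin^2\theta$ increases by at most $(\theta(0)+2A/N)^2-\theta(0)^2\le CA^2M/N^2$. When $N\ge A_1$, we have $\varepsilon(L+a)\le2$, and so $s(L)-s(0)\ge cA_1M/N^2$. For large $A_1$, the window therefore ends before $t=L$. This proves (8). ∎

*Proof of Proposition 3.* Note that $\|\phi\|_W\le\|\phi\|_1+\|\phi'\|_1<\infty$. Put $m=\int_0^L\phi$ and write
$$\int\phi\,d\Delta=Y+\int_{(0,L]}\phi\,dU-\int_{(-a,\infty)}\phi\,dV.$$
By the look-ahead condition, $Y$ is determined by the seed and the target outside $(0,L]$. It is thus independent of the target inside $(0,L]$.

For each generated spike $v>-a$, we have $\phi(v)\le\int_v^{v+1}(\phi+|\phi'|)$. These unit intervals do not overlap, so
$$0\le\int_{(-a,\infty)}\phi\,dV\le\tfrac43m+C.$$

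Consider two events. In a *silence*, $(0,L]$ contains no target spike, and then $\int\phi\,d\Delta\le Y$. In a *burst*, each interval $(j,j+1]$ with $0\le j<L$ contains exactly two target spikes. For large $N$, a burst gives
$$\int\phi\,d\Delta\ge Y+2m-\tfrac43m-C\ge Y+2.$$

Each event has probability at least $e^{-CN}$ and is independent of $Y$. For every value of $Y$, one of them forces $|\int\phi\,d\Delta|\ge1$. Hence $\mathbf E(\int\phi\,d\Delta)^2\ge e^{-CN}$.

The same argument applies to every translate of $\phi$, so $D(\phi(-\,\cdot))\ge e^{-CN}$. The upper bound in (2) now gives $P(4/S)\ge\|\phi\|_1^{-2}e^{-CN}$. ∎

### C. Distortion for a Given Kernel

*Proof of Theorem 1.* Let $\Psi(x)=\max\{x,\min\{x^2,x^3/a\}\}$. Then $\Psi(x)/x$ is nondecreasing and $\Phi^\gamma\Psi(\Phi)=\sigma$.

Given $N$, take $M=\min\{N,\lfloor a/N\rfloor+1\}$. Both propositions apply to look-ahead $a$, and $\Psi(N)/2\le S\le\Psi(N)$. Let $\kappa>0$ be a small constant.

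For the upper bound, take $N=\lfloor\kappa\Phi\rfloor$ and $\Omega=c/S$. Then $\sigma\Omega\ge c\Phi^\gamma/\kappa$. Since $|\hat h_\sigma(\omega)|^2=\sigma|\hat h(\sigma\omega)|^2$, the sum in (2) is at most $C\sigma e^{-c\Phi}$. If $\alpha=\infty$, the sum vanishes for small $\kappa$. Proposition 2 gives $D^*\le C\sigma e^{-c\Phi}$.

For the lower bound, take $N=\lceil\Phi/\kappa\rceil$ and $\Omega=4/S$. Then $\sigma\Omega\le8\kappa\Phi^\gamma$, so $|\hat h_\sigma|^2\ge ce^{-C\Phi}$ on $[-\Omega,\Omega]$. If $\alpha=\infty$, this again uses that $\kappa$ is small. Proposition 3 and (2) give $D^*\ge ce^{-C\Phi}$.

Since $\Phi\ge\sigma^{1/(2+\gamma)}$, the prefactors are absorbed uniformly in $a$. ∎

## IV. Minimum Distortion with a Known Target

In this section, time is continuous and $a=\infty$, so the whole target is available, as in [1]. Let $\mathcal B_b$ be the set of real integrable functions with spectrum in $[-b,b]$. Define
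$$H(g)=\rho\int(ge^g-e^g+1),$$
$$I(\rho)=\inf\Big\{H(g):\ g\in\mathcal B_1\setminus\{0\},\ \ \rho\int ge^g\ge\int g^+\Big\}.\tag{9}$$

Here $H(g)$ is the relative entropy of changing the target rate to $\rho e^{g}$. The integral $\int g^+$ is the largest response of $g$ to a firing rate between $0$ and $1$. Thus $I=I(\rho)$ is the cost of the cheapest overload that is visible in the unit band.

**Theorem 2.** *In continuous time, let $h$ satisfy assumption 4 with $\alpha<\infty$, and suppose that $-\log|\hat h(\omega)|^2\sim|\omega|^\alpha$ as $|\omega|\to\infty$. Then $0<I(\rho)<\infty$, and as $\sigma\to\infty$,*
$$-\log D^*(\sigma,\infty)\sim(1+\alpha)\Big(\frac{I(\rho)\,\sigma}{\alpha}\Big)^{\frac\alpha{1+\alpha}}.$$

We now put $N=\sigma^{\alpha/(1+\alpha)}$, which need not be an integer. The claimed exponent is $N\min_{b>0}(b^\alpha+I/b)$. We first bound the probability of an overload and derive the lower bound on distortion. We then construct a firing rate and convert it to spikes.

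### A. Probability of an Overload

The constraint in (9) can be written as
$$\rho\int g(e^g-1)\ge(1-\rho)\int g^++\rho\int g^-.\tag{10}$$
It holds for large multiples of $\operatorname{sinc}^2(t/2)$, so $I<\infty$. It also forces $\|g\|_\infty\ge c$. By Bernstein's inequality, $|g|\ge\|g\|_\infty/2$ on an interval of length $1$, so $I>0$.

Let $\mu=N^{-1}\sum_{u\in U}\delta_{u/N}$ be the rescaled target. For $0<\varepsilon<1/2$, put
$$\Gamma_\varepsilon(g)=\int g^+-\varepsilon\int|g|=\max_{\varepsilon\le r(\cdot)\le1-\varepsilon}\int gr.$$

**Lemma 3.** *For each $I'\in(0,I)$, there is $\varepsilon\in(0,1/4)$ such that, for all $b,N>0$ and $g\in\mathcal B_b$,*
$$\Pr\Big\{\int g\,d\mu>\Gamma_{2\varepsilon}(g)\Big\}\le e^{-NI'/b}.$$

*Proof.* By a change of time scale, we may take $b=1$. Assume that $g\ne0$, and fix $I''\in(I',I)$. Multiplying $g$ by $\theta>0$ does not change the event. Also, $H(\theta g)$ increases continuously from $0$ to $\infty$, because $g\neq0$ almost everywhere. We may therefore assume that $H(g)=I''$.

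Such functions are uniformly bounded. Otherwise, take a sequence with diverging sup norms, translate the maxima of $|g|$ to $0$, and divide by the norms. The resulting entire functions are bounded by $e^{|\operatorname{Im}z|}$, so a subsequence converges locally uniformly to a nonzero entire function. The measures of the sets $\{|g|>1\}$ then diverge, which contradicts $H(g)=I''$.

It follows that $\rho\int(e^g-1-g)\le CH(g)\le C$. Let $R=\int g^+-\rho\int(e^g-1)$. Then
$$R\ge\min\{\rho,1-\rho\}\|g\|_1-C.$$
Since $H(g)<I$, the constraint in (9) fails, which means that $R>I''$. Hence $\|g\|_1\le CR$, with $C$ independent of $g$. Chernoff's inequality bounds the probability by
$$e^{-N(R-2\varepsilon\|g\|_1)}\le e^{-N(1-2C\varepsilon)I''},$$
and a small $\varepsilon$ gives the result. ∎

### B. Lower Bound on the Distortion

Take $g$ admissible in (9). Multiplying it by a number slightly above $1$ makes the constraint strict and changes $H(g)$ arbitrarily little. Put $\phi(t)=g(\Omega t)$. The spacing of $V$ gives
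$$\int\phi\,dV\le\Omega^{-1}\int g^++\|g'\|_1.$$

Under the Poisson law with rate $\rho e^\phi$, the variable $X=\int\phi\,dU$ has mean $\Omega^{-1}\rho\int ge^g$ and variance $O(1/\Omega)$. As $\Omega\to0$, it lies within $\Omega^{-2/3}$ of this mean with probability tending to one.

On that event, $\int\phi\,d\Delta\ge1$ for small $\Omega$. Also on that event, the density of the original law with respect to the new one is
$$\exp\Big(-X+\rho\int(e^\phi-1)\Big)=e^{-(H(g)+o(1))/\Omega}.$$
The same holds for all translates of $\phi$. By (2), uniformly over rules,
$$P(\Omega)\ge e^{-(I+o(1))/\Omega}.$$
Taking $\Omega=b/N$ and using (2) again gives
$$D^*(\sigma,\infty)\ge e^{-N(b^\alpha+I/b+o(1))}\qquad\text{for every }b>0.\tag{11}$$

### C. Firing Rate for Multiple Bands

To match (11), a single rule must be nearly optimal in many bands at once. Fix $I'\in(0,I)$, $\kappa\in(0,1)$, and an integer $n\ge1$. Take $\varepsilon$ from Lemma 3, and put
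$$b_i=i\kappa,\qquad\lambda_i=e^{NI'/b_{i+1}}.$$
Constants denoted by $C$ may now depend on these choices, but not on $N\ge1$ or on the large integer $T$ used below.

Restrict $\mu$ to $[0,T)$ and extend it periodically, keeping the same symbol. Let $\Pi_i$ be the projection of a Fourier series onto frequencies in $[-b_i,b_i]$. Norms of periodic functions are taken over one period. Choose a $T$-periodic rate $r$ with $\varepsilon\le r\le1-\varepsilon$ that minimizes
$$\mathcal E=\sum_{i=1}^n\lambda_i\|\phi_i\|_2^2,\qquad\phi_i=\Pi_i(\mu-r).$$
A minimizer exists by weak compactness.

**Lemma 4.** $\limsup_{T\to\infty}\mathbf E\mathcal E/T\le C$.

*Proof.* Put $\phi=\sum_i\lambda_i\phi_i$. First-order optimality says that $r$ maximizes $\int_0^T\phi r'$ over allowed rates $r'$. Hence
$$\mathcal E=\int_{[0,T)}\phi\,d\mu-\int_0^T\phi r=\int_{[0,T)}\phi\,d\mu-\int_0^T\phi^++\varepsilon\|\phi\|_1.$$

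*Localization.* Fix a nonnegative Schwartz function $\chi$ with integral $1$ and spectrum in $[-\kappa,\kappa]$. By Poisson summation, its integer translates $\chi_j=\chi(\cdot-j)$ sum to $1$. Put $G(g)=\int g\,d\mu-\Gamma_{2\varepsilon}(g)$, with integrals over $\mathbb R$. Since $\chi_j\ge0$,
$$\mathcal E=\sum_{j=1}^TG(\chi_j\phi)-\varepsilon\|\phi\|_1.\tag{12}$$

We use the Peetre-type maximal function $m_j(\psi)=\sup_t|\psi(t)|(1+|t-j|)^{-2}$. If $\psi$ is $T$-periodic with frequencies in $[-b_n,b_n]$, then
$$\sum_{j=1}^Tm_j(\psi)^p\le C\|\psi\|_p^p,\qquad p=1,2.\tag{13}$$
Indeed, $m_j(\psi)\le C\sum_l(1+|l-j|)^{-2}\int_l^{l+1}(|\psi|+|\psi'|)$, and Young's and Bernstein's inequalities apply. Using (13), fix a constant $\varepsilon'>0$ such that $\varepsilon'\sum_jm_j(\phi)\le\varepsilon\|\phi\|_1$.

*Local overloads.* Let $\|g\|_*=\sup_t(1+|t|)^2|g(t)|$. Let $\mathcal K_i$ consist of the functions $\chi\psi$, where $\psi$ is any real trigonometric sum with frequencies in $[-b_i,b_i]$ and $m_0(\psi)\le2$.

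This class lies in $\mathcal B_{b_{i+1}}$ and does not depend on $N$ or $T$. Its members are bounded by $2(1+|t|)^2\chi(t)$ and are uniformly Lipschitz by Bernstein's inequality. It is therefore totally bounded in $\|\cdot\|_*$.

For $\eta\in(0,1)$, let $\mathcal K_i^\eta$ be the set of continuous functions within distance $\eta$ of $\mathcal K_i$. Define
$$Y_{ij}=\Big(\sup_{g\in\mathcal K_i^\eta}G(g(\cdot-j))-\varepsilon'\Big)^+.$$
Its distribution does not depend on $j$. We claim that, for small enough $\eta$,
$$\limsup_{T\to\infty}\mathbf EY_{i0}^2\le C/\lambda_i.\tag{14}$$

First use the nonperiodic $\mu$ in the definition of $G$, and put $W=\int(1+|t|)^{-2}(\mu(dt)+dt)$. Then
$$|G(g)-G(\tilde g)|\le\|g-\tilde g\|_*W,\qquad Y_{i0}\le CW,\qquad\mathbf Ee^{NW}\le e^{6N}.$$
Choose a finite $\eta$-net in $\mathcal K_i$. If $Y_{i0}>0$, then either $W>w_0:=\varepsilon'/(2\eta)$, or $G(g)>0$ for a member $g$ of the net. By Lemma 3,
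$$\mathbf EY_{i0}^2\le C\,\mathbf E[W^2;W>w_0]+C_\eta/\lambda_i\le Ce^{-N(w_0/2-6)}+C_\eta/\lambda_i.$$
This is at most $C/\lambda_i$ for a small fixed $\eta$.

The periodic and nonperiodic measures can be coupled to agree on $(-T/2,T/2)$. The two versions of $Y_{i0}$ then differ by at most $C$ times the integral of $(1+|t|)^{-2}$ over $|t|\ge T/2$ against both measures. This tends to zero in mean square, which proves (14).

*Choice of band at each location.* We may assume that $\phi\ne0$, since otherwise $\mathcal E=0$. Let
$$C_\chi=\max\{1,\sup_t(1+|t|)^4\chi(t)\},\qquad\eta'=\eta/(nC_\chi).$$
For each $j$, take the largest $i$ with $\lambda_im_j(\phi_i)\ge\eta'm_j(\phi)$. Such an $i$ exists because $\eta'\le1/n$.

The remainder $\psi=\sum_{l>i}\lambda_l\phi_l$ has $m_j(\psi)\le\eta\,m_j(\phi)/C_\chi$. Thus $\phi-\psi$ has frequencies in $[-b_i,b_i]$ and satisfies $m_j(\phi-\psi)\le2m_j(\phi)$. It follows that $\chi\,\phi(\cdot+j)/m_j(\phi)\in\mathcal K_i^\eta$. By the positive homogeneity of $G$,
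$$G(\chi_j\phi)\le m_j(\phi)(\varepsilon'+Y_{ij})\le\varepsilon'm_j(\phi)+\frac1{\eta'}\sum_{l=1}^n\lambda_lm_j(\phi_l)Y_{lj}.$$

We substitute this into (12). The choice of $\varepsilon'$ removes the first terms. The Cauchy–Schwarz inequality and (13) then give
$$\mathcal E\le C\mathcal E^{1/2}\Big(\sum_{i,j}\lambda_iY_{ij}^2\Big)^{1/2}.$$
Hence $\mathcal E\le C\sum_{i,j}\lambda_iY_{ij}^2$, and (14) completes the proof. ∎

### D. From the Firing Rate to Spikes

Add a constant in $[0,1/(NT)]$ to $r$ so that $N\int_0^Tr$ is an integer. This does not affect Lemma 4. The next lemma converts $r$ to spikes with no error in the band. Exact conversions of this kind go back to [9], and Brouwer's theorem was used to construct equal-weight quadratures in [15].

**Lemma 5.** *For all large $N$, independently of $T$ and $r$, there is a $T$-periodic measure $\nu$ with $\Pi_n\nu=\Pi_nr$. It consists of atoms of mass $1/N$ that are at least $1/N$ apart, one of which is at $0$.*

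*Proof.* Let $\mathcal C$ be the compact convex set of real, mean-zero, $T$-periodic trigonometric polynomials $p$ with frequencies in $[-2b_n,2b_n]$ and $\|p\|_\infty\le\varepsilon/2$. For large $N$, we have $\varepsilon/2\le r+p\le1$.

Let $\nu_p$ have mass $1/N$ at every $t$ where $N\int_0^t(r+p)$ is an integer. It is periodic and has the required spacing, and its atoms depend continuously on $p$. Moreover, $r+p-\nu_p$ is the derivative of a periodic function bounded by $1/N$.

Fix a real even Schwartz function $\Lambda$ whose transform equals $1$ on $[-b_n,b_n]$ and vanishes outside $[-2b_n,2b_n]$. If $\|\Lambda'\|_1/N\le\varepsilon/2$, then
$$p\mapsto\Lambda*(r+p-\nu_p)$$
maps $\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point. Applying $\Pi_n$ at that point gives $\Pi_n\nu_p=\Pi_nr$. ∎

*Proof of Theorem 2.* In the original time scale, $\nu$ is an allowed spike sequence of period $NT$. Its error against the periodic target has power $\|\phi_i\|_2^2/T$ in the band $[-b_i/N,b_i/N]$. By Lemma 4, the mean of this power is at most $C/\lambda_i$ as $T\to\infty$. As in Lemma 1, the mean power in any unit frequency interval is at most $C$.

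Since $\sigma/N=N^{1/\alpha}$, Parseval's identity bounds the limiting mean periodic distortion by
$$e^{o(N)}\Big[\sum_{i=1}^ne^{-N(b_{i-1}^\alpha+I'/b_{i+1})}+e^{-cNb_n^\alpha}\Big],\tag{15}$$
where $c$ depends only on $h$.

We now define a rule on consecutive blocks of length $NT$. In each block, it minimizes the periodic distortion over allowed periodic sequences with a spike at the start of the block. The set of such sequences is compact and the objective is continuous, so a minimizer can be chosen measurably. The concatenated blocks respect the charging time.

At distance at least $R$ from the ends of a block, the true and periodic filtered errors differ in root mean square by at most $C\|h_\sigma\mathbf 1_{|t|\ge R}\|_W$. Both are bounded in root mean square everywhere. Letting $T\to\infty$ and then $R\to\infty$ shows that (15) also bounds $D^*(\sigma,\infty)$. Therefore
$$\liminf_{\sigma\to\infty}\frac{-\log D^*(\sigma,\infty)}N\ge\min\Big\{\inf_{x\ge0}\Big(x^\alpha+\frac{I'}{x+2\kappa}\Big),\ c(n\kappa)^\alpha\Big\}.$$
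Let $n\to\infty$, then $\kappa\to0$ and $I'\to I$. The right side tends to
$$\min_{b>0}(b^\alpha+I/b)=(1+\alpha)(I/\alpha)^{\alpha/(1+\alpha)},$$
which matches (11). ∎

### E. High Target Rates

Define
$$\mathcal G=2\pi\sup\big\{\|g\|_2^2/\|g\|_1^2:\ g\in\mathcal B_1,\ g\ge0,\ g\ne0\big\}.$$
Equivalently, $\mathcal G$ is the supremum of $\int|R|^2$ over continuous positive definite functions $R$ supported in $[-1,1]$ with $R(0)=1$. Garsia, Rodemich, and Rumsey [16] studied this problem and computed $\mathcal G\approx0.687$. The proof below does not use the numerical value.

**Proposition 4.** *As $\rho\to1$, we have $I(\rho)\sim\pi(1-\rho)^2/\mathcal G$.*

*Proof.* Put $\xi=1-\rho$. For a nonzero $g_0\ge0$ in $\mathcal B_1$, the function $g=\xi\|g_0\|_1g_0/(\rho\|g_0\|_2^2)$ satisfies (10). It has $H(g)\sim\xi^2\|g_0\|_1^2/(2\|g_0\|_2^2)$, which gives the upper bound.

Conversely, let $g$ be admissible with $H(g)=O(\xi^2)$. Since $|g|\ge\|g\|_\infty/2$ on a unit interval, we have $\|g\|_\infty=O(\xi)$. Thus $H(g)\sim\|g\|_2^2/2$, and (10) gives
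$$\xi\|g\|_1\le(1+o(1))\|g\|_2^2,\qquad\int g^-\le C\xi\|g\|_1,\tag{16}$$
with $C$ independent of $\xi$.

Let $e_j=\sup_{[j,j+1]}g^-$. Averaging over a subinterval of length $\sqrt\xi$ gives
$$e_j\le\xi^{-1/2}\int_j^{j+1}g^-+\xi^{1/2}\sup_{[j,j+1]}|g'|.$$
Hence $\sum_je_j\le C\sqrt\xi\,\|g\|_1$. The function $g+2\sum_je_j\operatorname{sinc}^2((t-j)/2)$ is nonnegative and lies in $\mathcal B_1$. It differs from $g$ by $o(\|g\|_1)$ in both $L^1$ and $L^2$, so
$$\|g\|_2^2\le\big(\mathcal G/(2\pi)+o(1)\big)\|g\|_1^2.$$
Together with (16), this gives $\|g\|_2^2\ge(2\pi/\mathcal G-o(1))\xi^2$. ∎

## V. Numerical Results

In this section, we evaluate the preceding formulas. They are asymptotic in $\sigma$, and we do not report simulations. Table I lists the order of $-\log D^*$ in the three regimes of Theorem 1. Its last column gives the asymptotic value from Theorem 2.

**Table I. Exponent of the minimum distortion**

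| Kernel, up to normalization | $\alpha$ | Short look-ahead | Intermediate | Long look-ahead | Continuous time, $a=\infty$ |
|---|---|---|---|---|---|
| Causal diffusion, $t^{-3/2}e^{-1/(8t)}\mathbf 1_{t>0}$ | $1/2$ | $\sigma^{1/4}$ | $(a\sigma)^{1/5}$ | $\sigma^{1/3}$ | $\frac32(2I\sigma)^{1/3}$ |
| Cauchy, $1/(1+4t^2)$ | $1$ | $\sigma^{1/3}$ | $(a\sigma)^{1/4}$ | $\sigma^{1/2}$ | $2(I\sigma)^{1/2}$ |
| Gaussian, $e^{-t^2/2}$ | $2$ | $\sigma^{2/5}$ | $(a\sigma)^{2/7}$ | $\sigma^{2/3}$ | $3(I\sigma/2)^{2/3}$ |
| Fejér, $\operatorname{sinc}^2t$ | $\infty$ | $\sigma^{1/2}$ | $(a\sigma)^{1/3}$ | $\sigma$ | not covered |

For the Gaussian kernel, a look-ahead up to order $\sigma^{2/5}$ does not improve the order of the exponent. A look-ahead of one kernel width gives $\sigma^{4/7}$. The full order $\sigma^{2/3}$ is reached exactly when $a$ is at least of order $\sigma^{4/3}$.

By Proposition 4, $I(\rho)$ is approximately $4.57(1-\rho)^2$ near the maximum firing rate. The coefficient of $\sigma^{2/3}$ in the Gaussian exponent is then approximately $5.21(1-\rho)^{4/3}$. Here the limit in $\sigma$ is taken before the limit in $\rho$.

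## VI. Conclusions

In this paper, we determined how the minimum filtered distortion of a memoryless target depends on the filter width and the look-ahead. The results hold at every fixed target rate below the maximum firing rate, for the kernels in assumption 4. With a Gaussian kernel, a rule with no look-ahead achieves stretched-exponential decay, whereas the continuous-time delay rule achieves at best polynomial decay. For a fully known target in continuous time, the leading constant is set by the cheapest overload that is visible in a frequency band.

Several questions remain. We have not found the leading constant for finite look-ahead or for discrete time. Kernels whose transforms decay only polynomially, such as the rectangular and one-sided exponential kernels, are outside our assumptions. It would also be useful to know whether the three regimes persist for neuron models with a recovery variable, such as the one in [3].
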